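# EMPIRICAL RISK MINIMIZATION IN REPETITIVE STATISTICAL GAMES: WHEN SAMPLING NOISE REPLACES RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A statistician plays the same game $N$ times. Nature fixes beforehand an arbitrary sequence of states $\theta_1,\theta_2,\dots$, which generate independent observations $Z_k$ with unknown distributions $P_{\theta_k}$. At stage $k$ the statistician, having seen $Z_1,\dots,Z_{k-1}$, selects a rule from a class $H$ and incurs a loss in $[0,1]$ on $Z_k$. His regret is his total loss minus that of the best rule of $H$ in hindsight. We study the strategy which always uses a rule that has done best so far. It is known as playing against the past, following the leader, or empirical risk minimization.

This strategy can have regret of order $N$, and Hannan [8] repaired it by a random perturbation. Van Ryzin [16] found statistical games in which the perturbation may be omitted, and remarked that the sampling error of his density estimates takes its place. In his games $H$ consists of all decision functions. The problem then splits into a finite game at each sample point, where a one-dimensional normal approximation applies. There is no such splitting for half-spaces, trees or networks. Our purpose is to determine when his remark holds for general classes, and what regret results.

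The related results known to us either add randomness or restrict the relation between the states and the best rule. For two known distributions, Samuel [13] dispenses with randomization when the Bayes envelope is differentiable. For finitely many actions, random walks [7] and subsampling [11] have been used as perturbations.

For classifiers of VC dimension $d$, Wu, Grama and Szpankowski [18] obtain regret $O((dmN\log N)^{1/2})$ when the covariates come from $m$ unknown distributions. Suppose instead that the covariate densities are bounded by $1/\sigma$ relative to an unknown probability measure. Up to logarithms, Blanchard [3] attains the optimal order $(dN/\sigma)^{1/2}$ by aggregating over recursive covers, and Voitovych, Block, Rakhlin and Shetty [17] attain $d(N/\sigma)^{1/2}$ by Gaussian perturbation; see also [6]. For unperturbed minimization, Block, Rakhlin and Shetty [4] prove sublinear regret when one fixed member of the class is the true regression function at every stage. These papers allow Nature to react to the observations. We do not, and Section 9 shows that our strategy requires this restriction.

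Sections 2 and 3 give the notation and the strategy. Section 4 contains the lemmas on which all the upper bounds rest.

Sections 5 and 6 treat games satisfying a non-degeneracy condition. In binary classification it suffices that no member of $H$ have error probability below $\eta>0$ under any state. The expected regret is then at most

$$C\eta^{-1}(dmN)^{1/2}\qquad\text{and}\qquad C\eta^{-1}(dN\sigma^{-1}\log eN)^{1/2},$$

respectively for $m$ states (Theorem 5.1) and for any number of states with covariate densities bounded by $1/\sigma$ (Theorem 6.1). The best rule may change with the state in any way. For fixed $\eta\le 1/4$ and $N\ge dm$, Section 8 shows that the first bound is the minimax order over classes of dimension $d$, among all procedures. For $N\ge d/\sigma$ the second is minimax up to the logarithm.

Section 5 also settles a question left open in [16]. Under the hypotheses of Theorem 5.2 of that paper, the convergence asserted there holds with probability one, and at the iterated logarithm rate.

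Section 7 removes the non-degeneracy condition. Suppose that $H$ obeys a distribution-free uniform law of large numbers and that the distributions are uniformly integrable. Then the average expected regret tends to zero, uniformly over state sequences and subclasses of $H$, if and only if there is no *deadlock* (Theorem 7.2). Roughly, a deadlock consists of two rules and two states which rank those rules oppositely and without noise. For binary classifiers of finite VC dimension and bounded densities, the worst expected regret over subclasses is either of order $N$ or $O(N^{1/2}\log N)$.

What is new is that the unmodified strategy, which has no tuning constant and breaks ties arbitrarily, attains these rates without a true model in $H$.

**2. Preliminaries.** Let $\mathcal P=\{P_\theta:\theta\in\Omega\}$ be a family of distributions on a space $\mathcal Z$, and let $\ell:H\times\mathcal Z\to[0,1]$. In classification, $z=(x,y)$ and $\ell(h,z)=1\{h(x)\ne y\}$. In [16], $z=(\theta,x)$ and $h$ is a decision function. We assume that the suprema and infima over $H$ written below are measurable, as they are for countable $H$. The letter $C$ denotes absolute constants.

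Fix $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$. Let $Z_k,Z_k',Z_k''$, $k\ge1$, be independent, the three variables of index $k$ having distribution $P_{\theta_k}$. We regard

$$\ell_z=\ell(\cdot,z),\qquad \ell_k=\ell_{Z_k},\qquad \ell_k'=\ell_{Z'_k},\qquad \mu_k=E\ell_k$$

as functions on $H$. For a bounded function $u$ on $H$ put $\|u\|=\sup u-\inf u$. This is a seminorm, and $E\sup u\le E\|u\|$ when $u$ is random with mean zero. The *difference* of two rules is the function $g=\ell(h,\cdot)-\ell(h',\cdot)$, and $Pg$ is its mean under $P$.

Three conditions will be used, each only where stated.

**(A1) Non-degeneracy.** There is a $K\ge1$ such that for every difference $g$ and every $P\in\mathcal P$,

$$|Pg|\le K\,E|g(Z)-g(Z')|,$$

where $Z,Z'$ are independent with distribution $P$. Put $\kappa=K$ if all losses are 0 or 1, and $\kappa=K^2$ otherwise.

If $P(g>0)\le1-\eta$ for all $g$ and $P$, then (A1) holds with $K=1/\eta$. Indeed, we may suppose $Pg>0$, and then

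$$E|g(Z)-g(Z')|\ge E\big[\{g(Z)-g(Z')\}1\{g(Z')\le0\}\big]\ge\eta Pg.$$

For 0–1 losses this applies whenever every rule has risk at least $\eta$ under every state.

**(A2) Complexity.** There are $\alpha\ge0$ and $D\ge1$ such that for all finite sequences of points $z_i$ and real numbers $c_i$, and independent symmetric signs $s_i$,

$$E\Big\|\sum s_ic_i\ell_{z_i}\Big\|\le\alpha\sum|c_i|+D\Big(\sum c_i^2\Big)^{1/2}.$$

By symmetrization, (A2) implies

$$E\Big\|\sum c_j(\ell_j-\mu_j)\Big\|\le2\alpha\sum|c_j|+2D\Big(\sum c_j^2\Big)^{1/2}.\tag{2.1}$$

Binary classifiers of VC dimension $d\ge1$ satisfy (A2) with $\alpha=0$ and $D=Cd^{1/2}$. This is the chaining bound for VC classes ([15], Sections 2.2 and 2.6), applied to the measure with weights proportional to $c_i^2$.

Call $H$ *learnable* if $\mathcal R(n)=\sup_{z_1,\dots,z_n}E\|\sum_{i\le n}s_i\ell_{z_i}\|$ is $o(n)$. A learnable class satisfies (A2) for every $\alpha>0$, with $D$ depending on $\alpha$. To see this, choose $D$ so that $\mathcal R(n)\le\alpha n+D$ for all $n$, and write $|c_i|=\int_0^{\max_j|c_j|}1\{|c_i|>x\}\,dx$.

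**(A3) Domination.** There are $\beta\ge0$ and a measure $\nu$ of finite total mass $M\ge1$ such that $P(A)\le\nu(A)+\beta$ for all $P\in\mathcal P$ and all measurable $A$.

For $m$ states we may take $\beta=0$ and $M=m$. For binary labels, with covariate densities at most $1/\sigma$ relative to a probability measure, we may take $\beta=0$ and $M=2/\sigma$. Call $\mathcal P$ *uniformly integrable* if (A3) can be satisfied for every $\beta>0$. The statistician knows none of these constants, nor $\nu$.

**3. Play against the past.** Let $S_k=a+\ell_1+\dots+\ell_k$. The *initial score* $a$ is a bounded nonrandom function on $H$. It is zero unless otherwise stated, and serves only to restart the game in Section 5. At stage $k$ the statistician uses

$$h_k\in\arg\min_{h\in H}S_{k-1}(h).\tag{3.1}$$

We assume that the minimum is attained. Ties may be broken by any measurable function of the past. Independent random tie-breaking is covered by conditioning.

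The average loss, the Bayes envelope at the empirical distribution $p_N$ of the states, and the regret are

$$W_N=\frac1N\sum_{k\le N}\ell_k(h_k),\qquad \phi(p_N)=\inf\frac1N\sum_{k\le N}\mu_k,\qquad R_N=NW_N-\inf\sum_{k\le N}\ell_k.$$

Since $N\{EW_N-\phi(p_N)\}\le ER_N$, upper bounds on $ER_N$ also bound the excess risk studied in [16].

For bounded $u$ define

$$F_k(u)=(S_{k-1}+u)(h_k)-\inf(S_{k-1}+u),\qquad\Delta_k=F_k(\ell_k).$$

The function $F_k$ is nonnegative and convex, $F_k(0)=0$, and $|F_k(u)-F_k(u')|\le\|u-u'\|$. In particular $0\le\Delta_k\le1$. As $\Delta_k=\ell_k(h_k)+\inf S_{k-1}-\inf S_k$, for $a=0$ we have

$$R_N=\Delta_1+\dots+\Delta_N.\tag{3.2}$$

Finally, for bounded $T$ and $v$, and with $\gamma=T-\inf T$, put

$$\begin{aligned}\nabla^2(T,v)&=2\inf T-\inf(T+v)-\inf(T-v)\\&=\sup_{h,h'}\{v(h)-v(h')-\gamma(h)-\gamma(h')\}.\end{aligned}\tag{3.3}$$

Then $F_k(u+v)+F_k(u-v)=2F_k(u)+\nabla^2(S_{k-1}+u,v)$, and hence

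$$F_k(u+v)\le2F_k(u)+\nabla^2(S_{k-1}+u,v).\tag{3.4}$$

**4. Some basic lemmas.** We shall use (3.4) to split the new loss into a fluctuation $u$ and a drift $v$. The fluctuation is handled by exchanging the new observation with an old one. The drift is what Hannan's perturbation is meant to absorb, and Lemmas 4.2 and 4.3 show that the noise of the past observations absorbs it.

**LEMMA 4.1.** *Let $X_1,\dots,X_n$ be independent and symmetric, with $|X_j|\le2$. Put $J=\sum\Pr(X_j\ne0)$ and $V=\sum EX_j^2$. Then*

$$2^{1/2}E\Big|\sum X_j\Big|\ge\max\left\{\frac{\sum E|X_j|}{(1+J)^{1/2}},\ \frac V{(4+V)^{1/2}}\right\}.$$

PROOF. Szarek's inequality [14] states that $2^{1/2}E|\sum s_jc_j|\ge(\sum c_j^2)^{1/2}$. So the left side is at least $E(\sum X_j^2)^{1/2}$. Now $(\sum X_j^2)^{1/2}$ is at least each of

$$\sum_j|X_j|\Big(1+\sum_{i\ne j}1\{X_i\ne0\}\Big)^{-1/2}\quad\text{and}\quad\sum_jX_j^2\Big(4+\sum_{i\ne j}X_i^2\Big)^{-1/2},$$

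the first by the Schwarz inequality. Take expectations, using independence and the convexity of $x^{-1/2}$. ∎

Given $\rho_1,\dots,\rho_n\in[0,1]$, let $B_j$ be independent Bernoulli variables with means $\rho_j$, independent of all observations. For rules $h,h'$ with difference $g$ put

$$X_j=B_j\{g(Z_j')-g(Z_j'')\},\qquad\tau(h,h')=\tfrac14E\Big|\sum_{j\le n}X_j\Big|.\tag{4.1}$$

The next lemma says that rules which are nearly tied for the lead are close in the distance $\tau$. Statements of this type are known for added Gaussian noise [1], [6]. Here the noise comes from resampling, which takes place only in the proof.

**LEMMA 4.2.** *Let $T=u+\ell_1+\dots+\ell_n$, with $u$ bounded and nonrandom, and let $\gamma=T-\inf T$. Then*

$$E\sup_{h,h'}\{\tau(h,h')-\gamma(h)-\gamma(h')\}\le E\Big\|\sum\rho_j(\ell_j-\mu_j)\Big\|.$$

PROOF. Put $\xi=\sum B_j(\ell_j'-\ell_j)$. Then $T+\xi$ has the distribution of $T$, so $Y=\inf T-\inf(T+\xi)$ has mean zero. For every pair $h,h'$,

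$$\begin{aligned}Y&\ge\max\{-\xi(h)-\gamma(h),\,-\xi(h')-\gamma(h')\}\\&\ge\tfrac12|\xi(h)-\xi(h')|-\tfrac12\{\xi(h)+\xi(h')\}-\gamma(h)-\gamma(h').\end{aligned}$$

Let $E'$ denote expectation given $Z_1,\dots,Z_n$. Then $-E'\xi=e$, where $e=\sum\rho_j(\ell_j-\mu_j)$.

Form $\tilde\xi$ like $\xi$, with the same $B_j$ but with $Z''_j$ in place of $Z_j'$. The variables $\xi(h)-\xi(h')$ and $\tilde\xi(h)-\tilde\xi(h')$ have the same conditional distribution, and they differ by $\sum X_j$. Thus $2E'|\xi(h)-\xi(h')|\ge4\tau(h,h')$, and

$$E'Y\ge\tau(h,h')-\gamma(h)-\gamma(h')+\inf e.$$

Take the supremum over pairs and then the expectation. The result follows from $EY=0$ and $-E\inf e\le E\|e\|$. ∎

**LEMMA 4.3.** *Assume* (A1). *Let $T$ be as in Lemma 4.2, and let $v=\sum\pi_j\mu_j$, where $0\le\pi_j\le1/(64\kappa)$ and $\sum\pi_j=1$. Then*

$$E\nabla^2(T,v)\le64\kappa\,E\Big\|\sum\pi_j(\ell_j-\mu_j)\Big\|.$$

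PROOF. Take $\rho_j=64\kappa\pi_j$. Fix $h,h'$ and put $y=|v(h)-v(h')|\le1$. By (3.3) and Lemma 4.2 it suffices to show that $\tau(h,h')\ge y$.

By (A1), the variables (4.1) satisfy $\sum E|X_j|\ge64\kappa y/K$, and clearly $J\le64\kappa$. If $\kappa=K^2$, the first bound of Lemma 4.1 gives

$$4\cdot2^{1/2}\tau\ge64Ky(1+64K^2)^{-1/2}\ge64y/65^{1/2}.$$

If the losses are 0 or 1, the $X_j$ are integers. Then $V\ge\sum E|X_j|\ge64y$, and the second bound gives $4\cdot2^{1/2}\tau\ge64y/68^{1/2}$. In both cases $\tau\ge y$. ∎

We record the last step for later use. For any losses and any $\rho_j$,

$$0\le y\le1\ \text{ and }\ V\ge64y\quad\text{imply}\quad\tau(h,h')\ge y.\tag{4.2}$$

We now fix a stage $k$ and share out its distribution among the earlier stages. Let $Q_j$, $j<k$, be measures such that $Q=\sum Q_j\le P_{\theta_k}$ and $Q_j$ has a bounded density $w_j$ relative to $P_{\theta_j}$. Define

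$$\pi_j=\frac{dQ_j}{dQ},\qquad v_z=\sum\pi_j(z)\mu_j,\qquad e_z=\sum\pi_j(z)(\ell_j-\mu_j),\qquad T_z=S_{k-1}+\ell_z-v_z,$$

$$\bar w_j=w_j(Z_j)+w_j(Z_j'),\qquad\mathcal E=E\Big\|\sum\bar w_j(\ell_j'-\ell_j)\Big\|.$$

The following lemma uses a weighted form of the replace-one argument of stability theory [5].

**LEMMA 4.4.** *For any initial score,*

$$E\Delta_k\le1-Q(\mathcal Z)+2\mathcal E+\int\big\{2E\|e_z\|+E\nabla^2(T_z,v_z)\big\}\,Q(dz).$$

PROOF. Since $Z_k$ is independent of the past and $F_k(\ell_z)\le1$,

$$E\Delta_k\le1-Q(\mathcal Z)+\int EF_k(\ell_z)\,Q(dz).$$

By (3.4), and then the Lipschitz property and convexity of $F_k$,

$$\begin{aligned}F_k(\ell_z)&\le2F_k(\ell_z-v_z)+\nabla^2(T_z,v_z)\\&\le2\sum_j\pi_j(z)F_k(\ell_z-\ell_j)+2\|e_z\|+\nabla^2(T_z,v_z).\end{aligned}$$

Because $F_k\ge0$,

$$\sum_j\int EF_k(\ell_z-\ell_j)\,Q_j(dz)=\sum_jE[w_j(Z_j')F_k(\ell_j'-\ell_j)]\le\sum_jE[\bar w_jF_k(\ell_j'-\ell_j)].\tag{4.3}$$

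Now

$$F_k(\ell_j'-\ell_j)=(\ell_j'-\ell_j)(h_k)+\big\{\inf S_{k-1}-\inf(S_{k-1}+\ell_j'-\ell_j)\big\}.$$

Interchanging $Z_j$ and $Z_j'$ preserves the joint distribution and $\bar w_j$, and changes the sign of the term in braces. That term therefore contributes nothing to (4.3). What remains is the expected value at $h_k$ of the random function $\sum\bar w_j(\ell_j'-\ell_j)$. By the same interchange this function has mean zero, so (4.3) is at most $\mathcal E$. ∎

**5. The finite case.** Let $r_\theta(n)=E\|n^{-1}\sum_{j\le n}(\ell_j-\mu_j)\|$, computed for $n$ observations from $P_\theta$, and let $r_\theta(0)=1$. This is the classical bound for the excess risk of empirical risk minimization on an identically distributed sample. Up to the factor $74\kappa$, these bounds may simply be added, however Nature interleaves the states.

**THEOREM 5.1.** *Let there be $m$ states and assume* (A1). *If $\theta$ occurs $N_\theta$ times in the first $N$ stages, then*

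$$ER_N\le74\kappa\sum_\theta\sum_{n=0}^{N_\theta-1}r_\theta(n).\tag{5.1}$$

*If* (A2) *also holds, then for every $\boldsymbol\theta$,*

$$ER_N\le C\kappa\{\alpha N+D(mN)^{1/2}\}.\tag{5.2}$$

*Both bounds hold for $E(\Delta_1+\dots+\Delta_N)$ with any initial score.*

PROOF. Suppose that $\theta_k=\theta$ has occurred $n\ge64\kappa$ times before stage $k$. Take $Q_j=P_\theta/n$ at those stages and $Q_j=0$ at the others. Then $Q=P_\theta$, and the nonzero $w_j$ and $\pi_j$ equal $1/n$. Hence $E\|e_z\|=r_\theta(n)$ and $\mathcal E\le4r_\theta(n)$. Lemmas 4.3 and 4.4 give

$$E\Delta_k\le(8+2+64\kappa)r_\theta(n)\le74\kappa r_\theta(n).\tag{5.3}$$

For each state at most $65\kappa$ stages have $n<64\kappa$. Each of them costs at most 1, so together they are covered by the term $n=0$ of (5.1). This proves (5.1).

By (2.1), the inner sum in (5.1) is at most $2\alpha N_\theta+5DN_\theta^{1/2}$. Since $\sum N_\theta^{1/2}\le(mN)^{1/2}$, we obtain (5.2). ∎

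In particular, under (A1), $ER_N/N\to0$ uniformly in $\boldsymbol\theta$ whenever the losses form a Glivenko–Cantelli class for each of the $m$ distributions.

The freedom in the initial score leads to strong convergence. Put $U_n=\sup_h|\sum_{k\le n}(\ell_k-\mu_k)(h)|$.

**LEMMA 5.1.** *Let $b\ge1$. Suppose that $EU_n\le bn^{1/2}$ and $E(\Delta_1+\dots+\Delta_n)\le bn^{1/2}$ for all $n$, all $\boldsymbol\theta$, all tie-breaking rules, and all initial scores which are finite sums of functions $\ell_z$. Then, with initial score zero and $x\ge1$,*

$$\Pr\Big\{\max_{n\le N}n|W_n-\phi(p_n)|>18b(Nx)^{1/2}\Big\}\le2e^{-x}.\tag{5.4}$$

*Consequently, for every $\boldsymbol\theta$ and $N_0\ge16$,*

$$\Pr\Big\{|W_N-\phi(p_N)|>Cb\Big(\frac{\log\log N}N\Big)^{1/2}\text{ for some }N\ge N_0\Big\}\le\frac C{\log N_0}.\tag{5.5}$$

PROOF. We use the moment argument of Khas'minskii [10]. Given the first $k$ observations, the remaining play is play against the past with initial score $S_k$. So in a block of at most $n$ consecutive stages, the sum of the $\Delta_j$ with $j\ge k$ has conditional mean, given $Z_1,\dots,Z_k$, at most $1+bn^{1/2}\le2bn^{1/2}$.

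Let $A$ be the sum over the whole block. We have

$$A^r\le r!\sum_{k_1\le\dots\le k_r}\Delta_{k_1}\cdots\Delta_{k_r}.$$

By successive conditioning, the mean of $A^r$ given the observations before the block is at most $r!(2bn^{1/2})^r$. The conditional mean of $\exp\{A/(4bn^{1/2})\}$ is therefore at most 2.

We may suppose $x\le N$. Divide the $N$ stages into $i=\lceil x\rceil$ blocks of length at most $n=\lceil N/i\rceil\le2N/i$. Markov's inequality gives

$$\Pr\{R_N>8bin^{1/2}\}\le2^ie^{-2i}\le e^{-x},$$

and $8bin^{1/2}\le16b(Nx)^{1/2}$.

Next, $U_n$ is a submartingale, and changing one observation changes $U_N$ by at most 1. The bounded differences inequality [12] gives $Ee^{t(U_N-EU_N)}\le e^{t^2N/8}$. By Doob's inequality,

$$\Pr\Big\{\max_{n\le N}U_n>bN^{1/2}+(Nx/2)^{1/2}\Big\}\le e^{-x}.$$

Since $n|W_n-\phi(p_n)|\le R_n+U_n$ and $R_n\le R_N$, (5.4) follows. To obtain (5.5), apply (5.4) with $N=2^j$ and $x=2\log j$, and sum over $j\ge\log_2N_0$. ∎

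In the *discrete case* of [16] there are $m$ states, a finite loss matrix $L(\theta,i)$, which we scale into $[0,1]$, and probability functions $f_\theta$ on a countable set. The class $H$ consists of all randomized decision functions $h=(h(i\mid x))$, and

$$\ell(h,(\theta,x))=\sum_iL(\theta,i)h(i\mid x).$$

The procedure $\mathbf t^*$ of that paper is then an instance of (3.1).

**THEOREM 5.2.** *Inequalities* (5.4) *and* (5.5) *hold in each of the following cases.*

(i) *There are $m$ states,* (A1) *holds, and* (A2) *holds with $\alpha=0$. Here $b=C\kappa Dm^{1/2}$.*

(ii) *In the discrete case of* [16], *no $f_\theta$ is degenerate and $\chi=\max_\theta\sum_xf_\theta(x)^{1/2}$ is finite. Here $b=C\eta^{-2}\chi m^{1/2}$, where $\eta=1-\max_{\theta,x}f_\theta(x)>0$.*

PROOF. In case (i), $EU_n\le2Dn^{1/2}+n^{1/2}$, by (2.1) and comparison with one fixed rule. Together with (5.2), this verifies the hypotheses of Lemma 5.1.

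In case (ii), consider for each $x$ the game whose rules are the vectors $h(\cdot\mid x)$ and whose loss is the original loss multiplied by $1\{X=x\}$. The scores are sums over $x$ of the scores in these games, and so is $\Delta_k$.

Under $P_\theta$, a difference in the game at $x$ is a constant multiple of $1\{X=x\}$. Thus (A1) holds with $K=1/\eta$, and $r_\theta(n)\le\{f_\theta(x)/n\}^{1/2}$. Summing (5.3) over $x$, we find $E\Delta_k\le74\eta^{-2}\chi n^{-1/2}$ when the current state has occurred $n\ge64\eta^{-2}$ times. Otherwise $\Delta_k\le1$. Summation over $k$ gives the required bound.

Finally, $U_n$ is at most the sum, over $\theta$ and $x$, of the absolute deviation of the count of $(\theta,x)$ from its mean. Hence $EU_n\le\chi(mn)^{1/2}$. ∎

In case (ii) it follows that $N^{1/2}(\log N)^{-1}\{W_N-\phi(p_N)\}\to0$ with probability one, uniformly in $\boldsymbol\theta$. This is the statement left unproved after Theorem 5.2 of [16].

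**6. The dominated case.** Now $\Omega$ is arbitrary, and no state need occur twice.

**THEOREM 6.1.** *Under* (A1), (A2) *and* (A3), *for every $\boldsymbol\theta$,*

$$ER_N\le\beta N+C\kappa\{\alpha N+D(MN\log eN)^{1/2}\}.$$

PROOF. The argument as far as (6.3) does not use (A1), and it will be needed again in Section 7.

Let $q_k$ be the density of $P_{\theta_k}\wedge\nu$ relative to $\nu$. Then $0\le q_k\le1$ and $\int q_k\,d\nu\ge1-\beta$. Fix $\lambda\ge1$ and put

$$\Lambda_k=q_1+\dots+q_k,\qquad G_k=\{z:\Lambda_{k-1}(z)\ge\lambda\},\qquad I_k=\int_{G_k}\frac{q_k}{\Lambda_{k-1}}\,d\nu.$$

At each $z$, the sum of the $q_k(z)$ over those $k$ for which $z\notin G_k$ is at most $\lambda+1$. On $G_k$ we have $q_k/\Lambda_{k-1}\le2q_k/\Lambda_k\le2\log(\Lambda_k/\Lambda_{k-1})$. Therefore

$$\sum_{k\le N}\int_{G_k^c}q_k\,d\nu\le2M\lambda,\qquad\sum_{k\le N}I_k\le2M\log_+(N/\lambda).\tag{6.1}$$

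This device of summing densities comes from [19] and [4].

At stage $k$ apply Lemma 4.4 with

$$dQ_j=1_{G_k}\frac{q_kq_j}{\Lambda_{k-1}}\,d\nu,\qquad j<k.$$

Then $dQ=1_{G_k}q_k\,d\nu$, $\pi_j=q_j/\Lambda_{k-1}\le1/\Lambda_{k-1}$ and $w_j\le1_{G_k}/\Lambda_{k-1}$. Hence

$$\sum_jEw_j(Z_j)^2=\sum_j\int w_j\,dQ_j\le I_k,\qquad\int\sum_j\pi_j^2\,dQ\le I_k.$$

The terms $\bar w_j(\ell_j'-\ell_j)$ are independent and symmetric, so we may attach independent signs to them. Also $E\sum\bar w_j\le2$ and $E\sum\bar w_j^2\le4I_k$. Applying (A2) conditionally on the observations, and (2.1) for each $z$, we obtain from Jensen's inequality

$$\mathcal E\le4(\alpha+DI_k^{1/2}),\qquad\int E\|e_z\|\,Q(dz)\le2(\alpha+DI_k^{1/2}).\tag{6.2}$$

By (6.1), $\sum_{k\le N}I_k^{1/2}\le\{2MN\log_+(N/\lambda)\}^{1/2}$. Lemma 4.4 now yields

$$\begin{aligned}ER_N\le{}&\beta N+2M\lambda+12\big[\alpha N+D\{2MN\log_+(N/\lambda)\}^{1/2}\big]\\&+\sum_{k\le N}\int_{G_k}E\nabla^2(T_z,v_z)\,q_k(z)\,\nu(dz),\end{aligned}\tag{6.3}$$

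where $T_z$ and $v_z$ are those of stage $k$.

Now assume (A1) and take $\lambda=64\kappa$. By Lemma 4.3 and (6.2), the $k$th integral in (6.3) is at most $128\kappa(\alpha+DI_k^{1/2})$. If $M\le N$, then $2M\lambda\le128\kappa(MN)^{1/2}$ and the theorem follows. If $M>N$, it follows from $R_N\le N$. ∎

**7. The degenerate case.** Condition (A1) is more than consistency requires. Two rules can remain tied only if the states favoring one are balanced by states favoring the other, so noise on one side is enough. Moreover, only rules which can be near the lead matter. This suggests the following condition, with constants $\epsilon\ge0$, $0<\delta\le1$ and $K\ge1$.

**(A4)** Whenever two rules both have risk within $\delta$ of the infimum over $H$ under the same finite mixture of members of $\mathcal P$, they can be ordered so that their difference $g$ satisfies

$$Pg\le\epsilon+K\operatorname{Var}_Pg\qquad\text{for all }P\in\mathcal P.$$

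**THEOREM 7.1.** *Assume* (A2), (A3) *and* (A4), *and put*

$$\Psi=(K+\delta^{-1})(\alpha N+DN^{1/2})+\epsilon N.$$

*Then for every $\boldsymbol\theta$,*

$$ER_N\le\beta N+CM\Psi\{1+\log_+(N/\Psi)\}.$$

PROOF. Use (6.3) with $\lambda=64\Psi$. Fix $k\le N$ and $z\in G_k$, and write $\Lambda=\Lambda_{k-1}(z)$, so that $64K\le\Lambda\le k-1$. Let $\gamma=T_z-\inf T_z$. Define $\tau$ by (4.1), with $\rho_j=64K/\Lambda$ for all $j<k$. Put

$$\Gamma=3+\Big\|\sum_{j<k}(\ell_j-\mu_j)\Big\|.$$

By (2.1), $E\Gamma\le5(\alpha N+DN^{1/2})$. We claim that

$$\nabla^2(T_z,v_z)\le\sup_{h,h'}\{\tau(h,h')-\gamma(h)-\gamma(h')\}+\frac{\Gamma/\delta+2\epsilon N}\Lambda.\tag{7.1}$$

The supremum on the right is nonnegative. By (3.3) we need therefore consider only pairs with $v_z(h)-v_z(h')>\gamma(h)+\gamma(h')$. For such a pair, $\gamma(h)$ and $\gamma(h')$ are less than 1. Since $\|T_z-\sum_{j<k}\mu_j\|\le\Gamma-1$, both rules are within $\Gamma$ of minimizing $\sum_{j<k}\mu_j$. In particular their difference satisfies $|\sum_{j<k}P_{\theta_j}g|\le\Gamma$.

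If $\Gamma>\delta(k-1)$, then $v_z(h)-v_z(h')\le1\le\Gamma/(\delta\Lambda)$, which is enough.

Otherwise (A4) applies to the pair. Let $V_0=\sum_{j<k}\operatorname{Var}_{P_{\theta_j}}g$. With the sign of $g$ chosen as in (A4),

$$\sum_{j<k}|P_{\theta_j}g|=2\sum_{j<k}(P_{\theta_j}g)_+-\sum_{j<k}P_{\theta_j}g\le2\epsilon N+2KV_0+\Gamma.$$

As $\pi_j\le1/\Lambda$ and $\|v_z\|\le1$, this gives

$$v_z(h)-v_z(h')\le y+(\Gamma+2\epsilon N)/\Lambda,\qquad y=\min(1,2KV_0/\Lambda).$$

The variables (4.1) have $V=128KV_0/\Lambda\ge64y$, so $y\le\tau(h,h')$ by (4.2). This proves (7.1).

By Lemma 4.2,

$$E\nabla^2(T_z,v_z)\le\{(64K+\delta^{-1})E\Gamma+2\epsilon N\}/\Lambda\le320\Psi/\Lambda.$$

The last sum in (6.3) is thus at most $320\Psi\sum I_k\le640M\Psi\log_+(N/\Psi)$. The other terms have the required order because $M\ge1$ and $\alpha N+DN^{1/2}\le\Psi$. ∎

We say that the game has a *deadlock* if there is an $\epsilon>0$ such that, for every $\zeta>0$, some difference $g$ and some $P,P'\in\mathcal P$ satisfy

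$$Pg\ge\epsilon,\qquad P'g\le-\epsilon,\qquad\operatorname{Var}_Pg\le\zeta,\qquad\operatorname{Var}_{P'}g\le\zeta.\tag{7.2}$$

When play is restricted to a subclass of $H$, both the strategy and the benchmark use that subclass. We consider only subclasses for which (3.1) is defined.

**THEOREM 7.2.** *Let $H$ be learnable and $\mathcal P$ uniformly integrable.*

(i) *If there is no deadlock, then $ER_N/N\to0$ uniformly in $\boldsymbol\theta$, in the tie-breaking rule, and in the subclass of $H$ to which play is restricted.*

(ii) *If there is a deadlock with constant $\epsilon$, then for every $N\ge2$ there is a subclass of two rules on which, whatever the tie-breaking rule, some $\boldsymbol\theta$ gives*

$$ER_N/N\ge EW_N-\phi(p_N)\ge\epsilon/12.$$

PROOF. (i) Fix $\beta>0$ and the corresponding $M$. Fix $\epsilon>0$, choose $\zeta\le1$ for which (7.2) is impossible, and put $K=1/\zeta$. If $Pg>\epsilon+K\operatorname{Var}_Pg$, then $Pg\ge\epsilon$ and $\operatorname{Var}_Pg\le\zeta$. This cannot happen both for $g$ under one distribution and for $-g$ under another. So (A4) holds with $\delta=1$.

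Take $\alpha=\epsilon/(K+1)$ and the corresponding $D$. The same constants serve for all subclasses, and $\Psi/N\to2\epsilon$. By Theorem 7.1,

$$\limsup_{N\to\infty}\ \sup ER_N/N\le\beta+CM\epsilon\{1+\log_+(1/\epsilon)\}.$$

Let $\epsilon\to0$ and then $\beta\to0$.

(ii) Take $g,P,P'$ as in (7.2) with $\zeta=\epsilon^2/(16N)$. Restrict play to the two rules $h,h'$ whose difference is $g$.

We choose the states inductively. The probability $x_k=\Pr(h_k=h)$ is determined by the earlier states. Use $P$ at stage $k$ if $x_k\ge\frac12$, and $P'$ otherwise. The resulting sequence is nonrandom. With $c_k=P_{\theta_k}g$ and $t_k=c_1+\dots+c_k$,

$$N\{EW_N-\phi(p_N)\}=\sum x_kc_k-\min(0,t_N)\ge\sum(x_k-\tfrac12)c_k\ge\epsilon\sum|x_k-\tfrac12|.$$

Suppose $|t_{k-1}|\ge\epsilon/2$. By Chebyshev's inequality, $\sum_{j<k}g(Z_j)$ has the sign of $t_{k-1}$ with probability at least $3/4$, and so $|x_k-\frac12|\ge\frac14$. Since $|c_k|\ge\epsilon$, this occurs at one at least of any two consecutive stages. The total is at least $\epsilon\lfloor N/2\rfloor/4\ge\epsilon N/12$. ∎

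Thus, under the hypotheses of the theorem, uniform consistency on all subclasses is equivalent to uniform consistency on pairs. In classification the alternative is quantitative.

**COROLLARY 7.1.** *Let $H$ be a class of binary classifiers of VC dimension $d\ge1$, and let* (A3) *hold with $\beta=0$. There is no deadlock if and only if, for some $\eta\in(0,1]$, no difference $g$ and no $P,P'\in\mathcal P$ satisfy*

$$P(g=1)>1-\eta,\qquad P'(g=-1)>1-\eta.\tag{7.3}$$

*In that case $ER_N\le C\eta^{-1}M(dN)^{1/2}\log eN$, for every $\boldsymbol\theta$ and on every subclass.*

PROOF. Under (7.3) both means exceed $1-2\eta$ in absolute value, and both variances are at most $4\eta$. So if (7.3) occurs for every $\eta$, there is a deadlock.

If (7.3) never occurs for a given $\eta$, each pair can be ordered so that $Pg\le P(g=1)\le1-\eta$ for all $P$. Since $g^2\ge g$, whenever $Pg>0$ we have

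$$\operatorname{Var}_Pg\ge Pg(1-Pg)\ge\eta Pg.$$

This excludes a deadlock and gives (A4) with $\epsilon=0$, $\delta=1$, $K=1/\eta$. Apply Theorem 7.1. ∎

When the states are the labels, as in [16], the two constant classifiers form a deadlock. It does no harm if $H$ also contains a classifier that is better than guessing.

**COROLLARY 7.2.** *Let the labels $\theta_k\in\{0,1\}$ be an arbitrary fixed sequence, and let the covariates be independent, with any two distributions determined by the labels. Let $H$ have VC dimension $d\ge1$ and contain a classifier $h^*$ whose two error probabilities sum to at most $1-2\omega$, where $\omega>0$. Then*

$$ER_N\le C\omega^{-1}(dN)^{1/2}\log eN.$$

PROOF. Suppose that a pair of rules satisfies (7.3) with $\eta=\omega\le\frac12$. Then $P\ne P'$, so under each of the two states one rule of the pair errs with probability greater than $1-\omega$.

Any mixture gives some state a weight $x\ge\frac12$. Under that mixture one rule of the pair has risk greater than $x(1-\omega)$, while $h^*$ has risk at most $x(1-2\omega)$. The excess is greater than $\omega/2$.

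For all other pairs the variance bound in the preceding proof applies. Hence (A4) holds with $\epsilon=0$, $\delta=\omega/2$ and $K=1/\omega$. Apply Theorem 7.1 with $\beta=0$ and $M=2$. ∎

**8. A lower bound.** The following construction is a familiar one [2], [3], [18]. We include it to verify that it can be carried out with independent, noisy observations.

**THEOREM 8.1.** *For each $d\ge1$ there is a class of binary classifiers of VC dimension $d$ with the following property. For every $m\ge1$, every $N\ge dm$ and every procedure, possibly randomized and not confined to $H$, there are $m$ distributions and a sequence $\boldsymbol\theta$ for which*

$$ER_N\ge N\{EW_N-\phi(p_N)\}\ge(dmN)^{1/2}/16.$$

*Under each of these distributions every classifier has error probability at least $1/4$.*

PROOF. On $\{1,\dots,d\}\times[0,1]$ take the classifiers $h_c(i,x)=1\{x<c_i\}$ with rational $c_i$. Let $b_{ij}$, $i\le d$, $j\le m$, be independent fair bits, and put

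$$x_{ij}=\sum_{r<j}b_{ir}2^{-r}+2^{-j},\qquad c_i=\sum_{r\le m}b_{ir}2^{-r}+2^{-m-1}.$$

Then $h_c(i,x_{ij})=b_{ij}$.

Let $n=\lfloor N/m\rfloor$ and $\epsilon=\{d/(32n)\}^{1/2}<\frac14$. Under state $j$, the covariate is $(i,x_{ij})$ with $i$ uniform, and the label equals $b_{ij}$ with probability $\frac12+\epsilon$. Nature uses the states $1,\dots,m$ in order, $n$ times each, and then remains in state $m$. The rule $h_c$ is Bayes in every state, and each prediction different from $b_{ij}$ adds $2\epsilon$ to the risk.

Consider a stage in the $j$th block. Condition on the current index $i$ and on all bits of level at most $j$ other than $b_{ij}$. The two values of $b_{ij}$ give distributions of the available data which differ only in the labels at $(i,x_{ij})$. Their Kullback–Leibler divergence is at most

$$\frac nd\,2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{16n\epsilon^2}d=\frac12.$$

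By Pinsker's inequality, the prediction differs from $b_{ij}$ with probability at least $1/4$. The total excess risk, averaged over the bits, is therefore at least $mn\epsilon/2\ge(dmN)^{1/2}/16$. Some choice of the bits attains this bound. ∎

The covariate densities in this example are at most $m$ relative to their average. Taking $m=\lfloor1/\sigma\rfloor$ gives the comparison with Theorem 6.1 stated in Section 1. Taking $m=\lfloor N/d\rfloor$ shows that, without a restriction such as (A3), no procedure is uniformly consistent.

**9. Final remarks.** The states may be random and arbitrarily dependent, provided that, given the whole state sequence, the observations are independent with distributions $P_{\theta_k}$. Hidden Markov models are thus included.

Nature must not, however, see the observations. Take the two constant classifiers, and two states under which the label is 1 with probability $1/4$ and $3/4$. If ties are broken deterministically, an opponent who sees the past can make $h_k$ err with probability $3/4$ at every stage, and then $ER_N\ge N/4$. Sampling noise can replace Hannan's perturbation only while it is hidden from the opponent.

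Theorem 7.2 concerns consistency on all subclasses at once. For a single class, absence of deadlock is sufficient but, by Corollary 7.2, not necessary. We have not determined the best dependence on $\kappa$, whether the logarithms in Sections 6 and 7 can be removed, or whether $M$ may be replaced by $M^{1/2}$ in Corollary 7.1. Our proofs use exact minimization in (3.1). They do not cover the kernel procedure of [16], which minimizes a smoothed loss that changes with the stage.
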